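# Exact Age-Optimal Cyclic Scheduling of Many Heterogeneous Sources With Packet Drops Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources share one channel to send status updates to a monitor. Packets may be dropped, there is no feedback, and the transmitter repeats a finite pattern without idling. We show that no algorithm can find, in general, a pattern that exactly minimizes the weighted age of information (AoI). For every rational $p\in(0,1)$, we construct one system and one pattern for which it is undecidable, given rational weights, whether that pattern is optimal. The system has a large but fixed number of sources with unequal mean service times. One service time is random, 26 sources have drop probability $p$, and the other sources are reliable. An optimal pattern exists in every instance we use, but its length has no computable bound. In contrast, for any system with rational parameters, an $\epsilon$-optimal pattern is computable, and so is an optimal pattern when there are no drops.

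## I. Introduction

A monitor that tracks several sources over one channel needs fresh information about each of them. Freshness is commonly measured by the AoI, the time since the generation of the newest update that has reached the monitor [2]. A transmitter that receives acknowledgments can use age-aware rules such as max-weight or Whittle index policies [3]. Without acknowledgments, a natural choice is a *cyclic scheduler*, which repeats a pattern computed off-line. The design problem is to find the pattern with the least weighted AoI.

The Eywa framework [4] builds almost uniform patterns for equal service times. For heterogeneous service times without drops, reference [5] finds the optimal pattern for two sources and proposes a search heuristic for more. Reference [1] adds packet drops. It shows that drops couple distant transmissions of a source, so that the order of its inter-transmission gaps matters, and it gives a near-optimal two-source scheduler. Its sequels [6], [7] give heuristics for many sources. These works leave open how to compute an optimal pattern in the presence of drops.

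In this paper, we show that this cannot be done in the model of [1], [7], however much running time is allowed. The coupling found in [1] is strong enough to make an optimal pattern carry out an arbitrary computation.

Earlier hardness results for related periodic problems concern running time. Data broadcast with unequal lengths and pinwheel scheduling are NP-hard [9], [10]. The service problem of [11] is PSPACE-hard, but has optimal cycles of at most exponential length. Undecidability is known for general unobservable Markov decision processes [12]. The closest result is [13], which shows that the value of an ergodic unobservable process can be approximated although the exact problem is undecidable. Those reductions are free to choose the transition matrices and rewards. Here the dynamics and the cost are prescribed, every source may transmit at every step, and a source is described by only four numbers.

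We borrow three ideas. Testing equality of counters by comparing exponentially small quantities goes back to Freivalds [14] and to Condon and Lipton [15]. We order short packets by Smith's exchange argument [16]. We also use the fact that a source with variable service times can benefit from waiting [17].

Our contributions are as follows:

- We show that minimizing a combination of geometrically discounted pair interactions over the closed walks of a finite graph is exactly a cyclic AoI problem (Theorem 2).
- We deduce that, for one fixed system, optimality of a fixed pattern is undecidable from the weights, and optimal cycle lengths have no computable bound (Theorem 1 and Corollary 1).
- We show that the problem becomes computable if either the drops or the demand for exactness is removed (Proposition 1).

## II. System Model

There are $N$ generate-at-will sources. Source $i$ has service times with mean $s_i>0$ and variance $v_i$, a drop probability $p_i\in[0,1)$, and a weight $w_i>0$. All service times and drops are independent. A source with $p_i=0$ is called *reliable*.

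A *pattern* $C$ is a finite word in which every source occurs. The transmitter repeats $C$ forever. When a transmission ends, it immediately samples the next source and starts sending that sample. The weighted AoI is $\sum_i w_i\,\mathbb E[\Delta^i]$, where $\mathbb E[\Delta^i]$ is the long-run average age of source $i$. A pattern is *optimal* if no pattern has a smaller weighted AoI. Scaling the weights does not affect optimality, so we do not normalize them. Inputs to algorithms are rational numbers.

## III. AoI Analysis

Lay out the repetitions of $C$ on the real line, giving each transmission its mean duration. Let $T$ and $V$ be the sums of the means and of the variances over one cycle. Let $u_i$ be the number of occurrences of source $i$ in $C$. The *gap* $g_{i,k}$ is the distance between its $k$th and $(k+1)$th starts, and $N_i(t,t')$ is the number of its starts in $(t,t']$. With $0^0=1$, define

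$$
Q_i=\sum_{k=1}^{u_i}\sum_{l\in\mathbb Z}p_i^{|k-l|}g_{i,k}g_{i,l}
=2\int_0^T\!\!\int_t^\infty p_i^{N_i(t,t')}\,dt'\,dt. \tag{1}
$$

The two expressions agree, as one sees by splitting the integral according to the gaps containing $t$ and $t'$.

**Lemma 1.** $\mathbb E[\Delta^i]=s_i+(V+Q_i)/(2T)$.

*Proof.* Transmissions $k$ and $k+n$ of source $i$ are consecutive successes with probability $(1-p_i)^2p_i^{n-1}$. In that case, the time $Y$ between the two deliveries has mean $g_{i,k}+\dots+g_{i,k+n-1}$. The area under the age curve between them is $XY+Y^2/2$, where $X$ is the service time of transmission $k$ and is independent of $Y$.

Sum the expected areas over $1\le k\le u_i$ and $n\ge1$ with these probabilities. Every transmission lies in exactly one inter-delivery interval, so the means of $Y$ sum to $T$ and its variances sum to $V$. Its squared means sum to $Q_i$, because $(1-p_i)^2\sum_{n>j}(n-j)p_i^{n-1}=p_i^j$. The expected area per cycle is therefore $s_iT+(V+Q_i)/2$. The ergodic theorem gives the claim on dividing by $T$. ∎

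**Remark 1.** Lemma 1 is a rearrangement of the age expressions in [1], [7]. The terms of (1) with $k\ne l$ are the coupling caused by drops.

The weighted AoI equals $\sum_iw_is_i+F(C)/2$, where

$$
F(C)=\frac1T\sum_i w_i\,(V+Q_i). \tag{2}
$$

For rational parameters, $F(C)$ is a computable rational number. It is unchanged when $C$ is rotated, repeated or reversed.

## IV. Minimizing the Weighted AoI

### A. What can be computed

We begin with two positive facts. The first parallels [13]. The second follows the gap-bounding approach of [8].

**Proposition 1.** Consider any system with rational parameters and weights.

(a) Given a rational $\epsilon>0$, one can compute a pattern whose weighted AoI is within $\epsilon$ of the infimum.

(b) If all sources are reliable, an optimal pattern exists and can be computed.

*Proof.* (a) For any finite word $z$, let $I(z)$ be the numerator of (2), with the integral in (1) restricted to $0\le t<t'\le T(z)$. Let $\lambda_k$ be the minimum of $I(z)/T(z)$ over words of $k$ letters. Cutting $k$ repetitions of any pattern $C$ into such words shows that $F(C)\ge\lambda_k$.

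Let $z$ attain $\lambda_k$. Then $I(z)=O(k)$, so every interval of $z$ containing no start of some source has length $O(\sqrt k)$. Form $C_k$ by appending $j=\lceil k^{1/4}\rceil$ round robin cycles to $z$. All gaps of $C_k$ are $O(\sqrt k)$.

In (1), pairs $(t,t')$ with an endpoint in an appended part contribute $O(j\sqrt k)$. Pairs in different copies of $z$ contribute $O(k\max_ip_i^j)$. The added variance is $O(j)$. Hence $F(C_k)-\lambda_k\to0$, and we increase $k$ until this difference is at most $\epsilon$.

(b) Let $g$ be the largest gap of any source, and suppose it belongs to source $i$. Insert a transmission of $i$ at the packet boundary nearest the middle of this gap. Then $Q_i$ falls by $g^2/2-O(g+1)$, while the other terms of the numerator grow by $O(g+1)$. If $g$ exceeds a computable constant $g_0$, the numerator falls by at least 1 and $T$ grows. After finitely many such improvements, all gaps are at most $g_0$.

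It thus suffices to consider patterns in which every window of $\lceil g_0/\min_i s_i\rceil+1$ letters contains every source. These are the closed walks of a finite graph whose vertices are such windows. The numerator and denominator of (2) are sums over its edges, so a simple cycle attains the minimum ratio. ∎

### B. The main result

A two-counter machine has instructions of three kinds: increment a counter and jump; jump if a counter is zero, and otherwise decrement it and jump; and halt. By Minsky's theorem [18, Ch. 14], there is such a machine $\mathcal M$ for which it is undecidable, given $n\ge0$, whether $\mathcal M$ halts from the counter values $(n,0)$. We fix $\mathcal M$. We may assume that it has one halt instruction and empties both counters before reaching it.

**Theorem 1.** For every rational $p\in(0,1)$, there is a system with rational parameters in which 26 sources have drop probability $p$, the others are reliable, and all service times but one are deterministic, with the following property. There are a pattern $C_0$ and rational vectors $w^{(0)},w^{(1)},w^{(2)}$ such that, for every integer $n\ge0$, the weights

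$$w(n)=w^{(0)}+p^{2n}w^{(1)}+p^{4n}w^{(2)}$$

are positive, and for these weights:

(a) An optimal pattern exists.

(b) $C_0$ is optimal if and only if $\mathcal M$ does not halt on $n$.

(c) If $\mathcal M$ halts on $n$ after $h$ steps, every optimal pattern has length at least $h$.

**Corollary 1.** For this fixed system, no algorithm that takes rational weights as input can do any of the following:

1. Decide whether $C_0$ is optimal.
2. Decide whether some pattern has weighted AoI below a given rational number.
3. Output an optimal pattern whenever one exists.
4. Output an upper bound on the length of a shortest optimal pattern whenever one exists.

*Proof.* Task 1 on the weights $w(n)$ would decide halting. Task 2 solves task 1 when the threshold is the weighted AoI of $C_0$. By Theorem 1(a), task 3 solves task 1 on the weights $w(n)$ by a comparison with $C_0$. Task 4 solves task 3 by exhaustive search. ∎

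### C. An embedding theorem

Put $\rho=p^2$. Let $\mathcal G$ be a finite, strongly connected directed graph with a nonempty edge set $\mathcal E$. Loops and parallel edges are allowed. For $j=1,\dots,J$, fix functions $x_j,y_j:\mathcal E\to\{0,1\}$ and $d_j:\mathcal E\to\{-2,\dots,2\}$. For an integer $m\ge3$ and a closed walk $\pi=(e_1,\dots,e_R)$, extended periodically, define the *pair sums*

$$
\Phi_j(\pi)=\sum_{k=1}^R\sum_{l>k}x_j(e_k)\,y_j(e_l)\prod_{k<i<l}\rho^{\,m+d_j(e_i)}. \tag{3}
$$

**Theorem 2.** Let $p\in(0,1)$ be rational and let $m$ be sufficiently large. There is a system with rational parameters in which $2J$ sources have drop probability $p$, the others are reliable, and all service times but one are deterministic. There are also a rational affine map $c\mapsto w(c)$ from $[-2,2]^J$ to positive weights, and a pattern $C(\pi)$ of length at least $R$ for each closed walk $\pi$ of length $R$. For every $c$, under the weights $w(c)$:

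(a) For some $F_0(c)$ and $\gamma_0>0$ that do not depend on $\pi$,

$$F(C(\pi))=F_0(c)+\frac{\gamma_0}{R}\sum_{j=1}^Jc_j\Phi_j(\pi).$$

(b) Every pattern $C$ that is not some $C(\pi)$, up to rotation and reversal, satisfies $F(C)>\inf_\pi F(C(\pi))$.

We prove Theorem 2 in Sections V and VI. First we deduce Theorem 1 from it.

### D. Proof of Theorem 1

**The graph.** We use three integer counters, the third being auxiliary. Each edge changes each counter by $-1$, $0$ or $1$. Some edges change nothing and are marked as *tests* of a counter. Take one vertex for each instruction of $\mathcal M$, and add the following.

- An increment instruction becomes one edge.
- The zero branch of an instruction on counter $i$ becomes a test of $i$.
- The other branch begins with an edge that decrements $i$ and leads to a new vertex. That vertex has a loop moving one unit from counter $i$ to counter 3. A test of $i$ leads to a second new vertex, whose loop moves one unit back. A test of counter 3 then leads to the next instruction.
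- An edge $\star$ leads from the halt vertex to a loading vertex. This vertex has a loop $o$ that increments counter 1, and an edge $\iota$ to the first instruction. The edges $\star$ and $\iota$ change nothing.

Since $\mathcal M$ halts on some input, $\star$ lies on a closed walk. Let $\mathcal G$ be the strongly connected component containing it.

A *round* is a walk from one occurrence of $\star$ up to, but not including, the next. A round is *correct* if, starting from zero counters, every test finds its counter at zero and $\iota$ finds counter 1 at $n$.

Suppose a decrement branch is entered with counter $i$ at $z\ge0$ and counter 3 at zero. Its tests are passed exactly when $z\ge1$ and each loop is taken $z-1$ times. This leaves the two counters at $z-1$ and $0$. Hence a correct round exists if and only if $\mathcal M$ halts on $n$. It is then unique, it ends with zero counters, and its length $R_n$ is at least the running time.

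**The cost.** For $j=1,2,3$, let $Y_j$ be the set of tests of counter $j$ and put $n_j=0$. Let $D_j(k,l)$ be the total change of counter $j$ along $e_{k+1},\dots,e_{l-1}$. Put $Y_4=\{\iota\}$, $n_4=n$ and $D_4=D_1$. With $\tau=\rho^{m+2}$ and $\varepsilon=(1-\rho)^4/2$, define

$$
\Psi_n(\pi)=\sum_{j=1}^4\ \sum_{e_k=\star,\ e_l\in Y_j}\rho^{m(l-k-1)}\big(\rho^{D_j(k,l)}-\rho^{n_j}\big)^2
-\varepsilon\sum_{e_k=e_l=\star}\tau^{\,l-k-1}, \tag{4}
$$

where $1\le k\le R$ and $l>k$. We call the terms of the first sum *penalties* and those of the second *rewards*.

Expanding the squares writes $\Psi_n$ as a combination of $J=13$ pair sums that do not depend on $n$. The coefficients are $1$, $-2\rho^{n_j}$, $\rho^{2n_j}$ and $-\varepsilon$. They lie in $[-2,2]$ and are affine in $(\rho^n,\rho^{2n})$. Theorem 2 therefore supplies the system and the weights $w(n)$. Let $C_0$ be the pattern of the one-edge walk $(o)$, for which $\Psi_n=0$. It remains to minimize $\Psi_n(\pi)/R$.

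**Incorrect rounds.** Suppose an incorrect round of length $R'$ begins at $k$. Some edge $e_l\in Y_j$ in it has $D=D_j(k,l)\ne n_j$. Then $|\rho^D-\rho^{n_j}|\ge(1-\rho)\rho^D$ and $D\le l-k-1$. The penalty of this pair is thus at least $(1-\rho)^2\tau^{R'-1}$.

The rewards of all pairs of $\star$ edges that enclose this round total at most $\varepsilon\tau^{R'-1}/(1-\tau)^2$. This is at most half of that penalty. Different rounds use different penalties. So, in each period, the penalties cover all rewards that enclose an incorrect round.

**The minimum.** If $\mathcal M$ does not halt on $n$, every round is incorrect. Then $\Psi_n\ge0$ for every closed walk, including those without $\star$, and $C_0$ is optimal.

If $\mathcal M$ halts on $n$, put $\mu_n=\varepsilon\sum_{i\ge1}\tau^{iR_n-1}>0$. The rewards that start at a given correct round and enclose only correct rounds total at most $\mu_n$. A closed walk with $b$ correct rounds therefore satisfies

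$$\Psi_n(\pi)\ge-\mu_nb\ge-\mu_nR/R_n .$$

Equality in both steps requires $\pi$ to consist of correct rounds only. Such a walk does attain equality. Its counters are zero at every $\star$, so all penalties vanish, including those spanning several rounds. By Theorem 2, the optimal patterns are exactly the encodings of these walks, up to rotation and reversal. They have length at least $R_n$ and are strictly better than $C_0$. ∎

## V. Construction of the System

We now build the system of Theorem 2. A heavily weighted source divides time into frames. Reliable sources force the frames to follow a walk in $\mathcal G$. The lossy sources, called *probes*, generate the pair sums.

### A. Spacings of the probes

There are $2J$ probes, named $(j,+)$ and $(j,-)$. Fix a probe $(j,\pm)$ and an edge $e$, and put $M=m+d_j(e)$. Let $\Lambda$ be the $M\times M$ matrix with entries $\rho^{|r-r'|}$. The matrix $(1-\rho^2)\Lambda^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Define

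$$
\delta=(1-\rho^2)\Lambda^{-1}\Big(\frac{y_j(e)}m,\ \xi,\dots,\xi,\ \pm\frac{x_j(e)}m\Big)^{\!\top},
\qquad
\xi=-\frac{d_j(e)+(1-\rho)\big(y_j(e)\pm x_j(e)\big)/m}{(M-2)(1-\rho)^2}.
$$

Summing the entries of $\delta$, and reading off the first and last entries of $\Lambda\delta$, gives

$$
\sum_{r=1}^M(1+\delta_r)=m,\qquad
\sum_{r=1}^M\rho^{r-1}\delta_r=\frac{1-\rho^2}m\,y_j(e),\qquad
\sum_{r=1}^M\rho^{M-r}\delta_r=\pm\frac{1-\rho^2}m\,x_j(e). \tag{5}
$$

Also $\delta_r=O(1/m)$. Take $m$ large enough that $M\ge3$ and $|\delta_r|\le(1-p)/4$ for all probes and edges. Choose a positive integer $P$ for which all the *spacings* $b_r=P(1+\delta_r)$ are multiples of $6J+6$. Each list of spacings sums to $L=Pm$, which is a multiple of 3.

### B. States

Replace each vertex $v$ of $\mathcal G$ by a path $(v,0)\to(v,1)\to(v,2)$. Replace each edge $e$ from $v$ to $v'$ by a path

$$(v,2)\to(e,3)\to\dots\to(e,L-1)\to(v',0).$$

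Call the resulting graph $\Gamma$ and its vertex set $\Omega$. The elements of $\Omega$ are *states*. The *phase* of a state is its second coordinate modulo 3, so every arc raises the phase by one. Up to rotation, a closed walk of $\Gamma$ is a closed walk of $\mathcal G$ in which each edge $e$ has become the *block* of $L$ states $(v,0),\dots,(e,L-1)$.

Number the probes $1,\dots,2J$. Probe $i$ is *active* in the states $(e,\ i+2+b_1+\dots+b_r)$ for $0\le r<M$, where $b_1,\dots,b_M$ are its spacings for $e$. Different probes use different residues modulo $6J+6$, so at most one probe is active in any state. Along a walk, the distances between the active states of a probe are its lists of spacings, concatenated.

A *basic constant* is a number that depends only on the data chosen so far.

### C. Sources and weights

Source 0 is reliable, with $s_0=1-\eta$ and $v_0=1$. Every other source $a$ has the deterministic service time $\eta\ell_a$. To each state $q$ we assign a vector $\nu^q$ of transmission counts for these other sources. Two states are *adjacent* if an arc joins them in either direction.

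| Source | One for each | Count in $\nu^q$ | Weight |
|---|---|---|---|
| probe | $(j,\pm)$ | 2 if active in $q$, else 0 | $2\pm c_j/2\in[1,3]$ |
| pair guard | pair of distinct non-adjacent states | 0 if $q$ is in the pair, else 2 | $H$ |
| single guard | state $q'$ | 0 if $q=q'$, else 2 | see below |
| clock | phase | 2 if $q$ has that phase, else 0 | $H$ |
| tuner | edge $e$ | 0 if $q=(e,3)$, else 2 | in $[B,3B]$ |
| label | state $q'$ | 5 if $q=q'$, else 2 | in $(0,1]$ |

Probes have drop probability $p$, and all other sources are reliable. The weight of the single guard of $q$ is chosen so that the guards absent from $\nu^q$ have total weight $H|\Omega|$. This weight is at least $H$.

The parameters are fixed in the following order:

1. The positive rational basic constants $B$, $\alpha$, $\beta$ and $H$, specified in Lemmas 4–6.
2. The lengths $\ell_a$ and the label weights, given by Lemma 2.
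3. A sufficiently small rational $\eta\in(0,1/2)$.
4. A sufficiently large rational weight $w_0$.

Only the probe and tuner weights depend on $c$. All estimates below are uniform over their ranges.

### D. Service times

Fix an ordering of the sources other than 0, with the probes first and the labels last.

**Lemma 2.** There are positive rational lengths $\ell_a$, and rational label weights in $(0,1]$, such that:

(a) A nonnegative integer vector $\nu$ satisfies $\ell\cdot\nu=1$ if and only if $\nu=\nu^q$ for some state $q$.

(b) If $a$ precedes $a'$, then $\alpha w_a/\ell_a>2\beta w_{a'}/\ell_{a'}$ for all weights in the stated ranges.

*Proof.* Let $\mathcal A=\{\ell:\ell\cdot\nu^q=1\text{ for all }q\}$. In these equations, the label lengths have the invertible coefficient matrix $3I+2\mathbf 1\mathbf 1^\top$. Hence the other lengths are free coordinates on $\mathcal A$. As they tend to zero, every label length tends to $1/(2|\Omega|+3)$.

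Choose the non-label lengths to increase fast enough along the ordering that (b) holds among non-label sources. Then scale them down until the label lengths are positive. These properties persist on a small open ball in $\mathcal A$, on which all lengths are bounded away from zero.

Only finitely many nonnegative integer vectors $\nu$ satisfy $\ell\cdot\nu=1$ somewhere on this ball. If $\nu$ is not an affine combination of the $\nu^q$, its equation defines a proper affine subspace of $\mathcal A$. Choose a rational $\ell$ in the ball outside these subspaces.

Every solution now has the form $\nu=\sum_qt_q\nu^q$ with $\sum_qt_q=1$. Its count for the label of $q$ is $2+3t_q$, and its count for the single guard of $q$ is $2-2t_q$. Both are integers, so $t_q$ is an integer. The first is nonnegative, so $t_q\ge0$. Thus one $t_q$ is 1 and the rest vanish, which proves (a).

Finally, choose the label weights one after another, small enough to complete (b). ∎

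### E. The encoded patterns

Cut a pattern just before each occurrence of source 0. The pieces are *frames*. The part of a frame after source 0 is its *bin*. Frame $k$ has mean length $f_k=1-\eta+\eta\,\ell\cdot\nu$, where $\nu$ counts the transmissions in its bin.

A frame is *regular* if $f_k=1$. By Lemma 2, a regular frame has $\nu=\nu^{q_k}$ for a unique state $q_k$. An irregular frame has $|f_k-1|\ge\eta/D$, where $D$ is a common denominator of the $\ell_a$.

A pattern is *legal* if all its frames are regular and their states form a closed walk of $\Gamma$, read forwards or backwards. In a legal pattern, any three consecutive bins contain every reliable source other than 0, and all probe gaps are at most $2P$.

The bin of a regular frame is *sorted* if it lists the first copies of its sources in the fixed ordering, then the three middle copies of its label, and then the last copies in the reverse ordering. A sorted bin is a palindrome. Its active probe, if any, is at both ends.

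We define $C(\pi)$ to be the legal pattern with sorted bins that follows $\pi$ forwards. It has $RL$ frames.

## VI. Optimality of the Encoded Patterns

Consider any pattern with $u$ frames, indexed cyclically. For $a\ne0$, let $A_{a,k}$ be the part of the integral expression (1) for $Q_a$ in which $t$ lies in frame $k$. Put

$$A_k=\sum_{a\ne0}w_aA_{a,k},\qquad A=\sum_{k=1}^uA_k,\qquad W=\sum_{a\ne0}w_a .$$

We have $V=u$, $Q_0=\sum_kf_k^2$ and $T=\sum_kf_k$. Since $1+f^2=2f+(f-1)^2$, equation (2) becomes

$$
F=2w_0+\frac{w_0\sum_k(f_k-1)^2+Wu+A}{T}. \tag{6}
$$

In particular, a legal pattern has $F=2w_0+W+A/u$.

### A. The cost of one frame

Call the guards and clocks *heavy*, and put $A^0=\sum_{a\text{ heavy}}w_a+2H(|\Omega|+3)$. Frame $k$ is *good* if frames $k,k+1,k+2$ are regular, their phases are distinct, and $q_k$ is adjacent to $q_{k+1}$. Otherwise it is *bad*.

Along consecutive good frames the phase moves in a constant direction, so their states form a walk of $\Gamma$, read forwards or backwards. Hence a pattern is legal exactly when all its frames are good.

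**Lemma 3.** Let $\eta$ be sufficiently small. If frames $k,k+1,k+2$ are regular, then $A_k\ge A^0-1$. If moreover frame $k$ is bad, then $A_k\ge A^0+2H-1$. In a legal pattern, the contribution of the heavy sources to each $A_k$ is within 1 of $A^0$.

*Proof.* For a reliable source $a\neq0$, let $r_a$ be the number of consecutive bins, starting with bin $k$, that omit $a$, capped at 3. Place frame $k$ at $[0,1]$. Then $A_{a,k}$ is twice the integral over $t\in[0,1]$ of the time from $t$ to the next start of $a$.

For $t<1-\eta$, that start is no earlier than $r_a+1-\eta$. In a legal pattern it is also no later than $r_a+1$, and for $t\ge1-\eta$ the wait is at most 4. Integrating gives

$$
A_{a,k}\ge2r_a+1-8\eta,\qquad\text{and in a legal pattern}\quad A_{a,k}\le2r_a+1+8\eta. \tag{7}
$$

The guards absent from bin $k$ have total weight $H|\Omega|$. If $q_k$ and $q_{k+1}$ are adjacent, all of them occur in bin $k+1$. Otherwise, some guard of weight at least $H$ is absent from both bins. This includes the case $q_k=q_{k+1}$.

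For the three clocks, the values $r_a$ sum to 3 if the three phases are distinct, and to at least 4 otherwise.

Thus $\sum_{a\text{ heavy}}w_a(2r_a+1)$ equals $A^0$ for a good frame and is at least $A^0+2H$ for a bad one. It suffices to take $8\eta\sum_{a\text{ heavy}}w_a\le1$. ∎

### B. The cost of an encoded pattern

**Lemma 4.** There are basic constants $B,\gamma>0$ with the following property. For sufficiently small $\eta$, the tuner weights can be chosen in $[B,3B]$, as rational affine functions of $c$, so that

$$A(C(\pi))=R\,A_0(c)+\gamma\sum_jc_j\Phi_j(\pi),$$

where $A_0(c)$ does not depend on $\pi$.

*Proof.* **Reliable sources.** For a reliable $a\ne0$, the value $A_{a,k}$ is determined by frames $k,\dots,k+3$. The three states after the block of an edge $e$ are determined by $e$. So the sum of $A_{a,k}$ over that block is a rational number $h_a(e)$ depending only on $e$, and $Q_a=\sum_{k=1}^Rh_a(e_k)$.

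**Probes.** A probe $a=(j,\pm)$ opens and closes each bin in which it is active. Its gaps therefore alternate between $\zeta=\eta(1-\ell_a)\in(0,1)$ and $b_r-\zeta$, where $b_r$ runs through its concatenated spacings.

This gap sequence is $(0,b_1,0,b_2,\dots)$ plus $\zeta(1,-1,1,-1,\dots)$. The alternating sequence is an eigenvector of the kernel $p^{|k-l|}$, with eigenvalue $(1-p)/(1+p)$. Using $b_r=P(1+\delta_r)$, we get

$$
Q_a=\frac{1-p}{1+p}\sum_r(2\zeta^2-2\zeta b_r)
+P^2\frac{1+\rho}{1-\rho}\sum_r(1+2\delta_r)
+P^2\sum_r\sum_{r'\in\mathbb Z}\rho^{|r-r'|}\delta_r\delta_{r'},
$$

where $r$ runs over one period.

Only the terms with $r$ and $r'$ in different blocks depend on more than one edge. Let $M_i=m+d_j(e_i)$. Entry $r$ of block $k$ and entry $r'$ of block $l>k$ are at index distance

$$(M_k-r)+1+(r'-1)+\sum_{k<i<l}M_i.$$

By (5), these terms sum to $\pm\gamma\Phi_j(\pi)$, where $\gamma=2\rho P^2(1-\rho^2)^2/m^2$. Therefore

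$$Q_a=\sum_{k=1}^Rh_a(e_k)\pm\gamma\Phi_j(\pi),$$

with $h_a(e)$ rational and bounded by a basic constant. With the weights $2\pm c_j/2$, the last terms for the two probes $(j,\pm)$ add up to $\gamma c_j\Phi_j(\pi)$.

**Tuning.** It remains to make $\sum_{a\ne0}w_ah_a(e)$ independent of $e$. Put

$$\theta(e)=\sum_{a\ne0,\ a\text{ not a tuner}}w_ah_a(e)-LA^0 .$$

By Lemma 3, the heavy sources contribute $LA^0$ to the sum, up to an error of at most $L$. By (7), the labels contribute at most $9L|\Omega|$. The probe contribution is bounded by a basic constant. Hence $|\theta(e)|\le B$ for a basic constant $B$ that does not depend on $H$.

Define a matrix $Z$ by letting $L+Z_{e,e'}$ be the value of $h_a(e)$ for the tuner $a$ of $e'$. By (7), each entry of $Z-2I$ has absolute value at most $8\eta L$. Choose the vector $w^{\rm t}$ of tuner weights to solve

$$Zw^{\rm t}=4B\mathbf 1-\theta .$$

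The right side has entries in $[3B,5B]$. For small $\eta$, the solution thus exists and has entries in $[B,3B]$. It is rational and affine in $c$. For every edge $e$,

$$\sum_{a\ne0}w_ah_a(e)=LA^0+4B+L\sum_{e'}w^{\rm t}_{e'},$$

and we take this value as $A_0(c)$. ∎

### C. The order within a bin

**Lemma 5.** There are basic constants $0<\alpha<\beta$ such that, with the lengths of Lemma 2 and sufficiently small $\eta$, the following holds. Among legal patterns with a given sequence of states, the one with sorted bins is the unique minimizer of $A$.

*Proof.* Delay the start of a copy of source $a$ by $z$ in every cycle. If this start lies between gaps $k-1$ and $k$, then $Q_a$ changes by $\phi z+O(z^2)$, where

$$
\phi=2(1-p_a)\sum_{i\ge0}p_a^{\,i}\,(g_{a,k-1-i}-g_{a,k+i}).
$$

The remainder is at most $2z^2(1+p)/(1-p)$, whatever the length of the pattern.

Replace each gap by the difference between the frame indices of its endpoints. Each gap changes by at most $\eta$, so $\phi$ changes by at most $4\eta$. After this replacement:

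- A first copy of a reliable source has $\phi\in[2,6]$.
- A middle copy has $\phi=0$.
- A first copy of a probe has $\phi=2(1-p)\sum_{i\ge0}\rho^i(b_i^--p\,b_i^+)$, where $b_i^-$ and $b_i^+$ are the preceding and following spacings. Since $|\delta_r|\le(1-p)/4$, each bracket lies in $[P(1-p)/2,\ 2P]$.

Last copies are symmetric, with the opposite sign. So there are basic constants $\alpha,\beta$ such that, for small $\eta$, the true values satisfy $\phi\in[\alpha,\beta]$ for first copies, $\phi\in[-\beta,-\alpha]$ for last copies, and $|\phi|\le4\eta$ for middle copies.

Give each copy the index $\psi=w_a\phi/\ell_a$. By Lemma 2(b), a copy that comes earlier in the sorted order has a larger index, unless both are middle copies. The margin is bounded below independently of the pattern and of small $\eta$.

An unsorted bin contains a copy of some $a$ immediately followed by a copy of some $a'\ne a$ that should precede it. Let their indices be $\psi<\psi'$. Swapping them delays the first by $\eta\ell_{a'}$, advances the second by $\eta\ell_a$, and moves nothing else. The change in $A$ is

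$$\eta\,\ell_a\ell_{a'}(\psi-\psi')+O(\eta^2),$$

which is negative for small $\eta$, uniformly over legal patterns. There are finitely many arrangements with the given states, so the sorted one is the unique minimizer. ∎

### D. Patterns that are not legal

Let $\lambda$ be the infimum of $A/u$ over legal patterns.

**Lemma 6.** There is a basic constant $H$ such that, for sufficiently small $\eta$ and then sufficiently large $w_0$, every pattern that is not legal has $F>2w_0+W+\lambda$.

*Proof.* Put $U=2P/(1-p)$. For a probe $a$ in a legal pattern, the integral of $p^{N_a}$ from any point, forwards or backwards, is at most $U$. Together with Lemma 3, (7) and the weight ranges, this shows that every frame of a legal pattern satisfies

$$A^0-1\le A_k\le A^0+K_1 . \tag{8}$$

Here $K_1$ is a basic constant that does not depend on $H$. The same bounds hold for $\lambda$.

Let $C$ be a pattern with a bad frame. By (6),

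$$
T\,(F-2w_0-W-\lambda)=\sum_k(A_k-\lambda)+\sum_k\Big[w_0(f_k-1)^2-(W+\lambda)(f_k-1)\Big]. \tag{9}
$$

We show that the right side is positive.

**Good frames.** Take a maximal run of consecutive good frames. Since $\Gamma$ is strongly connected, appending at most $|\Omega|$ regular frames turns the run into a legal pattern $C'$. Its frame costs satisfy $\sum_k(A'_k-\lambda)\ge0$. We compare them with the costs in $C$.

- Each appended frame has $A_k'-\lambda\le K_1+1$, by (8).
- Each of the last three frames of the run has $A_k'-A_k\le K_1+1$, by (8) and Lemma 3.
- In the other frames of the run, reliable sources contribute equally in $C$ and $C'$. For a probe, the integrands in (1) agree while $t'$ is inside the run. Pairs with $t'$ beyond the run contribute at most $2U^2$ in total in $C'$, and a nonnegative amount in $C$.

There are $2J$ probes, each of weight at most 3. Consequently

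$$\sum_{k\text{ in the run}}(A_k-\lambda)\ge-K_2,\qquad K_2=(|\Omega|+3)(K_1+1)+12JU^2 .$$

The constant $K_2$ is basic and does not depend on $H$. Each run is followed by a bad frame, so the first sum in (9) is at least $\sum_{k\text{ bad}}(A_k-\lambda-K_2)$.

**Bad frames.** Fix an integer $H\ge K_1+K_2+1$. If frame $k$ is bad and frames $k,k+1,k+2$ are regular, then Lemma 3 gives

$$A_k-\lambda-K_2\ge2H-1-K_1-K_2>0 .$$

Every other bad frame contributes at least $-\lambda-K_2$. There are at most three such frames per irregular frame.

Both $W$ and $\lambda$ are bounded over the weight ranges, independently of $w_0$. We can therefore choose one $w_0$, valid for all $c$, such that

$$w_0z^2-(W+\lambda)|z|>3(\lambda+K_2)\qquad\text{whenever }|z|\ge\eta/D .$$

The term of each irregular frame in the second sum of (9) then exceeds the loss from its three bad frames. The terms of regular frames in that sum vanish. Hence (9) is positive. ∎

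*Proof of Theorem 2.* Part (a) follows from Lemma 4 and (6), with $u=T=RL$ and $\gamma_0=\gamma/L$.

Sorted bins are palindromes. So every legal pattern with sorted bins is some $C(\pi)$, up to rotation and reversal. By Lemma 5, any other legal pattern is strictly worse than one of these, and therefore $\inf_\pi F(C(\pi))=2w_0+W+\lambda$. Lemma 6 covers all remaining patterns, which proves (b). ∎

## VII. Conclusion

Packet drops take exact cyclic AoI minimization from a computable problem to an undecidable one. This happens for arbitrarily small drop probabilities, in a fixed system where only the weights vary. An $\epsilon$-optimality guarantee, of the kind given in [1] for two sources, is available for any number of sources, but no general algorithm can strengthen it to exact optimality.

The construction uses a large number of sources, which we have not tried to minimize. It also uses unequal mean service times, reliable sources, and one source whose service time variance slightly exceeds its squared mean. It does not settle decidability for a small number of sources, for deterministic or equal service times, or for a drop probability common to all sources.

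## References

[1] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Minimizing the age of two heterogeneous sources with packet drops via cyclic schedulers," arXiv:2401.12962, 2024.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] C. Li et al., "Eywa: A general approach for scheduler design in AoI optimization," in *IEEE INFOCOM*, 2023.

[5] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791, 2023.

[6] N. Akar, S. Liyanaarachchi, and S. Ulukus, "Scalable cyclic schedulers for age of information optimization in large-scale status update systems," arXiv:2401.04904, 2024.

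[7] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors," arXiv:2406.15541, 2024.

[8] S. Anily, C. A. Glass, and R. Hassin, "The scheduling of maintenance service," *Discrete Appl. Math.*, vol. 82, pp. 27–42, 1998.

[9] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, 2003.

[10] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[11] D. Klaška, A. Kučera, V. Musil, and V. Řehák, "Mean payoff optimization for systems of periodic service and maintenance," arXiv:2305.08555, 2023.

[12] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, 2003.

[13] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Ergodic unobservable MDPs: Decidability of approximation," arXiv:2405.12583, 2024.

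[14] R. Freivalds, "Probabilistic two-way machines," in *MFCS*, 1981.

[15] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *IEEE FOCS*, 1989.

[16] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, 1956.

[17] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
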